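# Polynomial Memory of the Inequality Constrained Nonlinear Kalman-Bucy Smoother with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood and minimum variance smoothers coincide for an unconstrained affine Gaussian model. We show that, with nonlinearities and inequality constraints, the lengths of their memories can be exponentially far apart. We consider smooth models of fixed dimension. The measured coordinates are bounded, are determined by the mean measurement, and are subject to constraints with independent active gradients. The other coordinates are unconstrained, enter affinely, and are uniformly observable. The measurements are independent, with bounded densities and exponential tails. Let $\kappa$ bound all the constants of the model. We prove that the global maximum likelihood estimate at any time is determined, to accuracy $\varepsilon$ and with probability $1-\varepsilon$, by the measurements within $\kappa^C\log^2(1/\varepsilon)$ steps. The exponent $C$ depends only on the dimensions. The problem need not be convex or stationary, and the noise need not be small. In contrast, we give a two dimensional model in the same class whose minimum variance smoother remembers its initial estimate for $\exp(c\kappa^{2/3})$ steps. The polynomial bound comes from a multiscale entropy argument. It yields an algorithm that computes each globally optimal state, with the same accuracy and probability, in $(\kappa\log(1/\varepsilon))^C$ expected operations.

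*Key words:* Kalman smoother; inequality constrained systems; moving horizon estimation; global optimization; entropy.

## 1 Introduction

Consider the state space model

$$x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad f_k(x_k)\le0\tag{1}$$

for $k=1,\dots,N$. The state is $x_k\in\mathbf R^n$, the measurement is $z_k\in\mathbf R^m$, and $f_k$ has $\ell$ components. The noise terms are modeled as independent Gaussians with covariances $Q_k$ and $R_k$. The function $g_1$ is constant and supplies the initial estimate.

Bell, Burke and Pillonetto [4] maximize the likelihood of (1) by a method whose iterations take time linear in $N$, and they give conditions under which its cluster points are KKT points. They propose it as an alternative to moving horizon estimation [20], which optimizes over a short window. This raises a basic question. How long must a window be in order to reproduce the *global* maximum likelihood estimate? We call this length the memory of the estimate.

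Decay of the influence of distant data is known under convexity assumptions [6,23], and near a solution that satisfies uniform second order conditions [22]. It is the turnpike property from which performance bounds are derived in [21]. Without convexity, a path may stay for a long time in one of several wells, and only the noise can decide between them. Arguments that exploit this are known for finite state Viterbi paths [17] and for randomly forced Lagrangian systems [11,14,16]. They wait for a special block of noise that forces all optimal paths together, and they give no polynomial bound on the waiting time. The Imry-Ma argument [13,1] has been made quantitative for general spin systems [9], but that result controls spatial averages. For the conditional distribution, the classical rate [2] is exponentially small in $\|Q_k^{-1}\|$. A polynomial rate is available for finite models when the law of one measurement determines the law of the state in a well conditioned way [12]. Gaussian noise does not provide this uniformly over fine state spaces.

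We prove that the memory of the maximum likelihood estimate is polynomial in all the constants of the model, for the class described in Section 2. To our knowledge no such bound was known for nonconvex models. We also prove that the corresponding statement for the minimum variance estimate is false. The bound therefore cannot be obtained from a forgetting estimate that is polynomial for all posterior distributions of this class.

The main idea is as follows. The costs of two optimal paths differ by a bounded amount on every interval. If the paths stay apart, the noise should make this difference fluctuate. However, the paths depend on all of the noise, and they might arrange for the fluctuations to cancel. We show that cancellation at any one time scale requires information to cross a point in time. The total amount that can cross, summed over all scales, is only $O(\log\kappa)$.

Section 2 states the results. Section 3 collects the properties of the window sub-problem. The entropy argument is in Section 4, and the memory bound is completed in Section 5. Section 6 presents the algorithm. The minimum variance example is in Section 7, and the ship tracking example of [4] is treated in Section 8.

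## 2 The Nonlinear Problem

The maximum likelihood estimate $x^*$ minimizes

$$S(x)=\frac12\sum_{k=1}^N\Big(|x_k-g_k(x_{k-1})|^2_{Q_k^{-1}}+|z_k-h_k(x_k)|^2_{R_k^{-1}}\Big)\tag{2}$$

subject to $f_k(x_k)\le0$ for all $k$. The minimum variance estimate is the mean of the density proportional to $e^{-S}$ on the feasible set. This density is the posterior for the Gaussian model conditioned on the constraints.

Write $x_k=(p_k,q_k)$, where $p_k\in\mathbf R^{n_1}$ is measured and $q_k\in\mathbf R^{n-n_1}$ is hidden. The case $n_1=n$ is allowed. We assume the following, for some $\kappa\ge2$.

**(A1)** The eigenvalues of $Q_k$ and $R_k$ lie in $[1/\kappa,\kappa]$. The functions $h_k,f_k$ depend only on $p$, and $g_k(p,q)=a_k(p)+A_k(p)q$. For some $\bar p\le\kappa$, each set $P_k=\{p:f_k(p)\le0\}$ is nonempty and lies in $\{|p|\le\bar p\}$. On $\{|p|\le\bar p+1\}$, the functions $a_k,A_k,h_k,f_k$ are $C^3$, and they and their derivatives up to order three are bounded by $\kappa$.

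**(A2)** For $p\in P_k$, the gradients of the constraints with $f_{k,i}(p)\ge-1/\kappa$ are the rows of a matrix $M$ with $MM^{\rm T}\succeq\kappa^{-2}I$.

**(A3)** For $p,p'\in P_k$ we have $|h_k(p)-h_k(p')|\ge|p-p'|/\kappa$. For every feasible $\{p_k\}$, the Hessian of $S$ with respect to $\{q_k\}$ is at least $I/\kappa$.

**(A4)** The $z_k$ are independent, with densities at most $\kappa e^{-|z|/\kappa}$.

After enlarging $\kappa$ to a power of itself, (A4) holds when $z_k=h_k(x_k^{\rm true})+v_k$ for any fixed feasible trajectory and independent $v_k\sim\mathbf N(0,R_k)$. The true trajectory need not follow the dynamics. The conflict between Gaussian dynamics and constraints noted in [4, Remark 1] thus plays no role.

We use $C$ for constants that depend only on $n,m,\ell$, and $K$ for quantities of the form $\kappa^C$. Both may change from line to line. A hypothesis $T\ge K$ means $T\ge\kappa^C$ for a sufficiently large $C$.

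By rescaling $z_k$ and $h_k$ we take $R_k=I$. Set $g_{N+1}=0$, $h_{N+1}=0$, $z_{N+1}=0$ and $Q_{N+1}=I$. For $I=[i,j]\subset[0,N+1]$, define

$$S_I(x)=\sum_{t=i+1}^{j}\big[\phi_t(x_{t-1},x_t)-z_t\cdot h_t(p_t)\big],\qquad \phi_t=\tfrac12|x_t-g_t(x_{t-1})|^2_{Q_t^{-1}}+\tfrac12|h_t(p_t)|^2 .$$

A *path* on $I$ is a sequence $x_i,\dots,x_j$ that is feasible at the interior indices. It is *optimal* if it minimizes $S_I$ among paths with the same end states. The restriction of an optimal path is optimal, and $x^*$ is optimal on $[0,N+1]$ with zero end states. Let $\mathcal B=\{|p|\le\bar p,\ |q|\le K_0\}$, where $K_0=\kappa^C$ is given by Lemma 5. This set contains every $x_k^*$.

**Theorem 1** *Suppose (A1)-(A4) hold. Then $x^*$ is almost surely unique. Let $1\le k\le N$, let $\varepsilon,\theta\in(0,1/2)$, and let*

$$L\ge\kappa^C\log\frac1{\varepsilon\theta}\,\log\frac1\theta .$$

*With probability at least $1-\theta$, every optimal path $y$ on $[k-L,k+L]\cap[0,N+1]$ with end states in $\mathcal B$ satisfies $|y_k-x_k^*|\le\varepsilon$.*

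The conclusion holds for all end states at once. It therefore covers every arrival cost on $\mathcal B$, including one that depends on the data. The case $k=N$ is moving horizon filtering.

**Theorem 2** *Suppose (A1)-(A4) hold, $\kappa$ is known, and $\varepsilon\in(0,1/2)$. For any $k$, Algorithm 12 returns a feasible $\hat x_k$ with $\mathbf P(|\hat x_k-x^*_k|>\varepsilon)\le\varepsilon$. Its expected number of arithmetic operations, comparisons, and evaluations of $g_t,h_t,f_t,f_t^{(1)}$ is at most $(\kappa\log(1/\varepsilon))^C$.*

The cost for all $k$ is thus linear in $N$. Replacing $\varepsilon$ by $\varepsilon/N$ gives the whole sequence to accuracy $\varepsilon$, with probability $1-\varepsilon$, in $N(\kappa\log(N/\varepsilon))^C$ expected operations.

**Theorem 3** *There is a constant $c>0$ and, for arbitrarily large $\kappa$, a model with $n=2$, $m=3$, $\ell=4$ that satisfies (A1)-(A3) and has the following property. Let $N\le\exp(c\kappa^{2/3})$, and generate the data from any feasible trajectory with independent $\mathbf N(0,I)$ measurement noise, so that (A4) holds. With probability at least $0.99$, two fixed choices of $g_1$ give minimum variance estimates that differ by at least $1/2$ at every time index.*

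For the same two choices and any $k>L$, Theorem 1 shows that the maximum likelihood estimates differ by at most $2\varepsilon$ with probability $1-\theta$.

**Remark 4** *The noise is essential in Theorem 2, as a standard reduction shows (compare [5]). Let $b_1,\dots,b_{N-1}>0$ sum to one. Take $x=(s,r)$ with $|s|\le2$ and $1\le|r|\le2$. Let $g_1=0$, $g_k(s,r)=(s+b_{k-1}r,0)$, $Q_k=I$ and $h_k=(\cos s,\sin s,\cos r,\sin r)$. Let $z_N=(1,0,0,0)$ and let the other $z_k$ be zero. Then (A1)-(A3) hold with an absolute constant. If the $b_k$ can be split into two sets of equal sum, every minimizer has $r_k=\pm1$ and $\sum b_kr_k=0$. For worst case data it is therefore NP-hard to find a minimizer to accuracy $1/2$ in every component.*

## 3 The Window Sub-problem

All end states below have $|p|\le\bar p+1$ and norm at most $K$. The first lemma shows that optimal paths then have norm at most $K$ at every index. The lemmas of this section are proved in the Appendix.

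**Lemma 5** *There are $K_0=\kappa^C$ and $\lambda=1-1/K$ with the following properties. Let $x,y$ be paths on $[i,j]$ whose interior hidden coordinates minimize the cost given their other coordinates. Put $d=y-x$. For $i<k<j$,*

$$|q_k|\le K_0/2+K\big(\lambda^{k-i}|q_i|+\lambda^{j-k}|q_j|\big),$$

$$|d_k|\le K\Big(\lambda^{k-i}|d_i|+\lambda^{j-k}|d_j|+\sum_{i<t<j}\lambda^{|t-k|}|p^y_t-p^x_t|\Big).\tag{3}$$

In particular, an optimal path with end states in $\mathcal B$ lies in $\mathcal B$ at distance $K$ or more from its ends. If the end states are zero, it lies in $\mathcal B$ everywhere.

A *reference path* is an optimal path whose interval and end states are not random. For a reference path $x$ on $I$, let $G_t$ be the least number such that

$$|u_t-x_t|^2\le G_t^2\,[S_I(u)-S_I(x)]\tag{4}$$

for every path $u$ with the end states of $x$. The next lemma is a continuous form of the winner gap bound of [3]. Its proof uses Minty's parametrization [18].

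**Lemma 6** *We have $\mathbf E\,G_t^{3/2}\le K$. In particular, a reference path is almost surely unique.*

Call an interior index $t$ *$\zeta$-regular* if each constraint at $x_t$ has either slack at least $\zeta$ or Lagrange multiplier at least $\zeta$.

**Lemma 7** *For a reference path and $\zeta\in(0,1)$, an index fails to be $\zeta$-regular with probability at most $K\zeta^{1/C}$.*

The only term of $\phi_t(\xi,\eta)$ that couples its arguments is $-\eta^{\rm T}Q_t^{-1}g_t(\xi)$. So if two paths of norm at most $K$, with difference $d$, exchange their tails between $t-1$ and $t$, the sum of their costs changes by at most

$$K|d_{t-1}||d_t|.\tag{5}$$

Let $V_I(\xi,\eta)$ be the optimal cost on $I$ with end states $\xi,\eta$, and define

$$D(I)=\sup_{\xi,\xi',\eta,\eta'\in\mathcal B}\big[V_I(\xi,\eta')+V_I(\xi',\eta)-V_I(\xi,\eta)-V_I(\xi',\eta')\big].$$

This depends only on the measurements at interior indices of $I$. For $I=[0,1]$ and $I=[N,N+1]$ the bracket vanishes for all states.

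Fix a reference path $x$ on $I$. For a set $J$ of interior indices, let $e_J(y)$ be the infimum of $S_I(u)-S_I(x)$ over paths $u$ that have the end states of $x$ and equal $y$ on $J$. This quantity is monotone in $J$, and (4) gives

$$|y_t-x_t|^2\le G_t^2\,e_J(y)\qquad(t\in J).\tag{6}$$

If $y$ is optimal on $[i,j]\subset I$ and $d=y-x$, then

$$e_{(i,j)}(y)\le K\big(|d_i||d_{i+1}|+|d_{j-1}||d_j|\big).\tag{7}$$

To see this, exchange $x$ and $y$ on $(i,j)$ and use (5). One new path is admissible for $e_{(i,j)}(y)$. The other has the end states of $y$, and so costs at least as much as $y$.

Similarly, suppose $y$ is optimal on $[i',j']\subset I$, that $i'<i\le j<j'$, and that $x$ and $y$ lie in $\mathcal B$ at these four indices. Exchange them on $[i,j]$, and join the pieces by optimal paths across $[i',i]$ and $[j,j']$. This gives

$$e_{[i,j]}(y)\le D([i',i])+D([j,j']).\tag{8}$$

The last lemma says that paths which start close to a reference path approach it at a polynomial rate.

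**Lemma 8** *For $T\ge K$ there are an integer $b\le T^C$ and a number $\rho\ge T^{-C}$ with the following property. Let $s\ge1$ be an integer, and let $x$ be a reference path whose interval contains $I'=[k-sb-2,\,k+sb+2]$. With probability at least $1-1/T$, every optimal path $y$ on $I'$ whose end states are within $\rho$ of those of $x$ satisfies $|y_t-x_t|\le2^{-s/4}$ for $|t-k|\le1$.*

## 4 Meeting of Optimal Paths

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information, with natural logarithms; see [7]. We need a version of the entropy power inequality that tolerates dependence. The sign identity in its proof is familiar from the Condorcet paradox [15].

**Lemma 9** *If the real random variables $X,Y$ have a bounded joint density with bounded support, then*

$$2\mathsf h(X+Y)\ge\mathsf h(X|Y)+\mathsf h(Y|X)-\mathsf I(X;Y)+\tfrac1{12}.$$

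**Proof:** Let $Z=X+Y$, and let $(X',Y',Z')$ be an independent copy. Let $s_X$ be the sign of $X-X'$, and define $s_Y,s_Z$ likewise. If $s_X=s_Y$, then $s_Z$ equals both. Hence $s_Zs_X+s_Zs_Y-s_Xs_Y=1$ almost surely.

Each of these products would have mean zero if the two variables in it were independent. Pinsker's inequality therefore gives $(\mathbf Es_Xs_Y)^2\le4\mathsf I(X;Y)$, and likewise for the other pairs. The three squared means sum to at least $1/3$, so

$$\mathsf I(X;Y)+\mathsf I(X;Z)+\mathsf I(Y;Z)\ge1/12 .$$

Now substitute $\mathsf I(Y;Z)=\mathsf h(Z)-\mathsf h(X|Y)$ and $\mathsf I(X;Z)=\mathsf h(Z)-\mathsf h(Y|X)$. □

**Theorem 10** *Suppose (A1)-(A4) hold. For $T\ge K$ there is an integer $L\le T^C$ with the following property. If $x,x'$ are reference paths on a common interval of length $L$, then with probability at least $1-2/T$ there is a $t$ with $|x'_{t-1}-x_{t-1}|+|x'_t-x_t|\le K/T$.*

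**Proof:** Apply Lemma 8 with $T^3$ in place of $T$ and with $s=\lceil4T\rceil$. Let $w=2(sb+2)$, so that $T\le w\le T^C$. Put

$$\sigma=\lceil C_1\log T\rceil,\qquad\Lambda=3^{\sigma+1}w,\qquad L=10\Lambda ,$$

where $C_1\ge5$ is chosen at the end. The constants $C$ below do not depend on $C_1$. Once $C_1$ is fixed, $T\ge K$ ensures that $T^5\le L\le e^{\sqrt T}$. Shift the indices so that the interval is $[0,L]$.

Let $\mathcal E$ be the event that $|z_t|\le T$ for $0<t\le L$, and that any $w$ consecutive interior indices include one with $|h_t(p_t')-h_t(p_t)|>1/T$. The first condition fails with probability at most $1/T$. If the second fails, then (A3) and (3) give the conclusion in the middle of those $w$ indices. So it suffices to show that $\mathbf P(\mathcal E)\le1/T$.

Suppose instead that $\mathbf P(\mathcal E)>1/T$. All entropies below refer to $\mathbf Q=\mathbf P(\,\cdot\,|\mathcal E)$. Let $F_t$ be the $t$-th term of the cost of $x'$ minus that of $x$. Let $U_t,U_t'$ be uniform on $[0,1)$ and independent of each other and of everything else. Define

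$$M_t=\lfloor LF_t+U_t\rfloor,\qquad\omega_t=(z_t,U_t),\qquad W_t=(\omega_t,M_t).$$

*Step 1: A short label separates the past from the future.* Let $B=(a,a+w]$ be a block of interior indices, with center $k=a+w/2$. Given an integer $r\ge1$, round $x_a$ and $x_{a+w}$ to a grid, with error at most $2^{-r}$. Let $\xi$ be the state at $k$ of the optimal path between the rounded states. Let $\hat x$ consist of the optimal paths from $x_0$ to $\xi$ and from $\xi$ to $x_L$. Ties are broken lexicographically. Define $\xi'$ and $\hat x'$ from $x'$ in the same way, and define $\hat M_t$ from $\hat x,\hat x'$ using the same $U_t$.

Say that $r$ *succeeds* if $\hat M_t=M_t$ for all $t$, and $|\xi-x_k|$ and $|\xi'-x_k'|$ are at most $1/L$. The label $\alpha_B$ consists of the least successful value $r^*$ and the four rounded states. By construction:

- $\xi,\xi'$ are functions of $(\alpha_B,\omega_B)$;
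- $W_{\le k}$ is a function of $(\alpha_B,\omega_{\le a+w})$;
- $W_{>k}$ is a function of $(\alpha_B,\omega_{>a})$.

We claim that

$$\mathsf H(\alpha_B)\le C\log T.\tag{9}$$

Suppose that $\mathcal E$ holds, that all the $G_t$ of both paths are at most $\gamma$, and that $|\xi-x_k|,|\xi'-x_k'|\le\eta$. Replacing $x_k$ by $\xi$ shows that $\hat x$ costs at most $KT\eta$ more than $x$. So $|\hat x_t-x_t|\le\gamma(KT\eta)^{1/2}$, and similarly for $x'$. The probability over $U$ that some $\hat M_t\ne M_t$ is then at most $L^3\gamma\sqrt\eta$.

For $r_0=\lceil\log_2(1/\rho)\rceil\le C\log T$, Lemmas 6 and 8 allow $\gamma=L^2$ and $\eta=2^{-T}$, outside an event of probability $3T^{-3}$. Hence $\mathbf P(\mathcal E,\ r^*>r_0)\le4T^{-3}$.

For any $r$, take $\gamma=2^{r/12}$. By (6) and (7) we may take $\eta=K\gamma2^{-r/2}$. With Lemma 6 this gives $\mathbf P(\mathcal E,\ r^*>r)\le L^42^{-r/8}$, which is at most $2^{-r/10}$ for $r\ge T$.

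Since $\mathbf Q\le T\mathbf P$, these two bounds give $\mathbf E_{\mathbf Q}\,r^*\le C\log T$. Given $r^*$, the label has at most $(K2^{r^*})^{4n}$ values, and (9) follows.

*Step 2: Little information crosses any time.* Conditioning on $\alpha_B$ changes a mutual information by at most $\mathsf H(\alpha_B)$. Given $(\alpha_B,\omega_B)$, the variables $W_{\le k}$ and $W_{>k}$ are functions of $\omega_{\le a}$ and $\omega_{>a+w}$ respectively. Conditioning on a function of one argument cannot increase a mutual information. Therefore

$$\mathsf I(W_{\le a};W_{>a+w}\,|\,W_B)\le2\mathsf H(\alpha_B)+\mathsf I(\omega_{\le a};\omega_{>a+w}\,|\,\omega_B)\le C\log T .$$

In the last step we used that the $\omega_t$ are independent under $\mathbf P$. The final mutual information is thus at most the relative entropy of $\mathbf Q$ with respect to $\mathbf P$, which is below $\log T$.

Define $\Phi(a,l)=\mathsf I(W_{\le a};W_{(a+l,a+9l]}\,|\,W_{(a,a+l]})$, with intervals truncated to $(0,L]$. The chain rule, applied to even and odd $u$ separately, gives

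$$\sum_{u\ge0}\Phi(a,3^uw)\le C\log T.\tag{10}$$

The mirror image of (10) holds too. This is the telescoping of excess entropy used in [8].

*Step 3: Entropy grows at each scale.* For an interval $I=(i,j]$, let $I^-$ and $I^+$ be the adjacent intervals of the same length. Let $I^{--}$ and $I^{++}$ be the intervals of length $4|I|$ just beyond them. Define

$$Y(I)=\sum_{t\in I}(M_t+U_t'),\qquad\mathcal H(I)=\mathsf h\big(Y(I)\,|\,W_{I^-},W_{I^+}\big),$$

$$\Delta(I)=\mathsf I\big(W_I;W_{I^{--}},W_{I^{++}}\,|\,W_{I^-},W_{I^+}\big).$$

By the chain rule,

$$\Delta(I)\le\mathsf I(W_{I^{--}};W_I,W_{I^+}|W_{I^-})+\mathsf I(W_{I^{++}};W_{I^{--}},W_{I^-},W_I|W_{I^+}).\tag{11}$$

The first term is at most $\Phi(i-|I|,|I|)$, and the second is at most its mirror image.

Split $I$ into thirds $I_l,J,I_r$, and put $\mathcal G=(W_{I^-},W_J,W_{I^+})$. Conditioning reduces entropy, so $\mathcal H(I)\ge\mathsf h(Y(I_l)+Y(I_r)\,|\,\mathcal G)$. The indices in $\mathcal G$ and $I_r$ include $I_l^\pm$, and they all lie within $5|I_l|$ of $I_l$. Hence

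$$\mathsf h(Y(I_l)\,|\,Y(I_r),\mathcal G)\ge\mathcal H(I_l)-\Delta(I_l),\qquad\mathsf I(Y(I_l);Y(I_r)\,|\,\mathcal G)\le\Delta(I_l).$$

The same bounds hold with $l$ and $r$ exchanged. Lemma 9, applied conditionally on $\mathcal G$, gives

$$\mathcal H(I)\ge\tfrac12\big[\mathcal H(I_l)+\mathcal H(I_r)\big]+\tfrac1{24}-\Delta(I_l)-\Delta(I_r).$$

Choose $I_0$ of length $\Lambda$ with left endpoint uniform in $(4\Lambda,5\Lambda]$. Let $I_{u+1}$ be the left or right third of $I_u$, with equal probability. The left endpoint of $I_u$ takes any given value with probability at most $1/\Lambda$, and there are at most $10\Lambda$ values. So (10) and (11) bound the average of $\sum_{u=1}^\sigma\Delta(I_u)$ by $C\log T$. Averaging over these choices,

$$\operatorname{avg}\mathcal H(I_0)\ge\operatorname{avg}\mathcal H(I_\sigma)+\sigma/24-C\log T.\tag{12}$$

*Step 4: The largest and smallest scales.* On $\mathcal E$, the function $V_I$ is $KT$-Lipschitz in the end states. Both paths are optimal on $I_0$, so $|\sum_{t\in I_0}F_t|\le KT$. Hence $|Y(I_0)|\le KTL$ and

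$$\mathcal H(I_0)\le\log L+C\log T.\tag{13}$$

The interval $I_\sigma$ consists of three blocks $B',J,B''$ of length $w$. Let $k',k''$ be the centers of $B',B''$, and let $\alpha',\alpha''$ be their labels. Put $M^\circ=\sum_{k'<t\le k''}M_t$ and $\omega^\circ=(\omega_t)_{t\notin J}$. An integer variable plus an independent uniform variable on $[0,1)$ has differential entropy equal to the entropy of the integer variable. With Step 1, this gives

$$\mathcal H(I_\sigma)\ge\mathsf H(M^\circ\,|\,\alpha',\alpha'',\omega^\circ).$$

On $\mathcal E$ there are an index $t\in J$ and a component of $h_t$ whose values $y,y'$ on the two paths differ by at least $T^{-2}$. Let $\beta$ record the first such index and component, together with $y$ and $y'$ rounded to within $T^{-2}/8$. It has at most $T^C$ values.

Fix a value of $(M^\circ,\alpha',\alpha'',\beta)$. Fix all of $\omega$ except the component $v$ of $z_t$ named by $\beta$. Suppose $v_1<v_2$ both produce $\mathcal E$ and this value. By Step 1, the two versions of $x$ agree to within $2/L$ at $k'$ and at $k''$. Let $V_1,V_2$ be their costs on $[k',k'']$. Use each version, with its end states adjusted, as a competitor for the other. This gives

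$$-(v_2-v_1)y_2-KT/L\le V_2-V_1\le-(v_2-v_1)y_1+KT/L .$$

The same holds for $x'$. So $\sum_{k'<t\le k''}F_t$ changes by at least $(v_2-v_1)T^{-2}/2-KT/L$. It changes by at most $4w/L$, because $M^\circ$ is fixed. Thus $v_2-v_1\le T^C/L$.

By (A4), given $\omega^\circ$, the $\mathbf P$-probability of $\mathcal E$ together with any one value of $(M^\circ,\alpha',\alpha'',\beta)$ is at most $T^C/L$. Jensen's inequality gives $\mathbf E_{\mathbf Q}\log[1/\mathbf P(\mathcal E|\omega^\circ)]\le\log T$. Therefore $\mathsf H(M^\circ,\alpha',\alpha'',\beta\,|\,\omega^\circ)\ge\log L-C\log T$. Subtracting the entropies of $\alpha',\alpha'',\beta$, we obtain

$$\mathcal H(I_\sigma)\ge\log L-C\log T.\tag{14}$$

Equations (12)-(14) imply $\sigma\le C\log T$. This is false when $C_1$ is large enough. □

## 5 The Memory Bound

Theorem 10 concerns two fixed pairs of end states. We first make it uniform, and then use Lemma 8 to improve the dependence on the accuracy.

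**Lemma 11** *Let $\varepsilon\in(0,1/2)$.*

*(a) There is a length at most $(\kappa/\varepsilon)^C$ such that $\mathbf P(D(I)\le\varepsilon)\ge1-\varepsilon$ for every interval $I$ of that length.*

*(b) There is a length at most $K\log(1/\varepsilon)$ such that $\mathbf P(D(I)\le\varepsilon)\ge1/2$ for every interval $I$ of that length.*

**Proof:** (a) The bracket that defines $D(I)$ is $K$-Lipschitz in its four states, because the measurement term at the right end cancels. It therefore suffices to bound it by $\varepsilon/2$ on an $(\varepsilon/K)$-net of $\mathcal B$. There are at most $(K/\varepsilon)^{4n}$ quadruples. Apply Theorem 10, with $T=(\kappa/\varepsilon)^C$, to the optimal paths from $\xi$ to $\eta$ and from $\xi'$ to $\eta'$. Exchanging their tails where they meet bounds the bracket by $K/T^2$, by (5). A union bound finishes the proof.

(b) Take $T=K\ge10$ in Lemma 8, and $s=\lceil C\log(\kappa/\varepsilon)\rceil$. Form $I$ by attaching to each side of $I'$ an interval as in (a), for accuracy $\varepsilon'=1/K$, and then a margin of length $K$. Let $x$ be the reference path on $I$ with zero end states.

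With probability at least $3/4$, both attached intervals have $D\le\varepsilon'$, and $G_t\le K$ at both ends of $I'$. Choose $\varepsilon'$ small enough. Then (6) and (8) show that every optimal path on $I$ with end states in $\mathcal B$ is within $\rho$ of $x$ at the ends of $I'$.

By Lemma 8, with probability at least $1/2$ all these paths are within $2^{-s/4}$ of $x$ at $k-1$ and $k$. Exchanging tails there gives $D(I)\le K2^{-s/2}\le\varepsilon$. □

**Proof of Theorem 1:** Uniqueness follows from Lemma 6. Use $x^*$ as the reference path, and let $\varepsilon'=(\varepsilon\theta/K)^2$.

Suppose $k-L>0$. In $[k-L+K,k]$ there is room for $\lceil\log_2(4/\theta)\rceil$ intervals as in Lemma 11(b), for accuracy $\varepsilon'$, with disjoint interiors. Their values of $D$ are independent. So one of them has $D\le\varepsilon'$, except with probability $\theta/4$. If $k-L\le0$, use $[0,1]$ instead, across which an exchange costs nothing. Argue in the same way to the right of $k$.

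Also, $G_k\le K/\theta$ except with probability $\theta/2$. On the remaining event, (6) and (8) give $|y_k-x^*_k|\le(K/\theta)\sqrt{2\varepsilon'}\le\varepsilon$ for every $y$ in the statement. □

## 6 The Global Algorithm

By Theorem 1 it suffices to solve one window sub-problem. We do this by dynamic programming on a grid that is refined only near almost optimal paths.

For a dyadic cube in $\mathbf R^n$ of side $\delta\le1/K$ that meets $\mathcal B$, with center $\bar x$, consider the polytope

$$\{x:\ |x-\bar x|_\infty\le\delta,\ \ f_t(\bar x)+f_t^{(1)}(\bar x)(x-\bar x)\le-K_1\delta^2\}.$$

Here $K_1=\kappa^C$ is chosen so that $K_1\delta^2$ bounds the Taylor remainder of $f_t$. Then the polytope is feasible. Every feasible point of the cube is within $K\delta^2$ of it, because (A2) gives a step of that size which lowers each nearly active constraint by $3K_1\delta^2$. The polytope has at most $C$ vertices, which can be listed in $C$ operations.

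For each $t$ the algorithm keeps a list of *live* pairs of cubes for $(x_{t-1},x_t)$. A *vertex path* chooses a cube and a vertex of its polytope at each interior index, in such a way that consecutive cubes form live pairs. Its end states are zero.

**Algorithm 12** *Global Inequality Constrained Smoother at Index $k$*

1. *Initialization:* Take the window of Theorem 1 for accuracy $\varepsilon/2$ and $\theta=\varepsilon/4$. Set $T=K\log(L/\varepsilon)$, and let $\delta$ be the largest power of two below $1/K$. If some $|z_t|>T$ in the window, return any vertex for index $k$. Otherwise make all pairs of cubes that meet $\mathcal B$ live.
2. Set $\tau=KTL\delta^2$. By a forward and a backward pass, find for each live pair the least cost of a vertex path that uses it.
3. If $\sqrt\tau\le\varepsilon^2/K$, return the state at $k$ of the best vertex path.
4. Delete the pairs whose least cost exceeds the minimum by more than $\tau$. Replace each remaining pair by its pairs of half size cubes that meet $\mathcal B$. Halve $\delta$ and go to step 2.

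**Lemma 13** *Let $x$ be a reference path on an interval of length at most $2L$, and let $\tau\ge\delta^2$. Consider the paths $u$ with the same end states that cost at most $\tau$ more than $x$. The expected number of pairs of $\delta$-cubes within $C\delta$ of some $(u_{t-1},u_t)$ is at most $K(L\tau/\delta^2)^C$. (See proof in Appendix.)*

**Proof of Theorem 2:** Let $x$ be the optimal path on the window with zero end states, and suppose its pairs of cubes are live. Round each $x_t$ independently to a vertex of its polytope, with mean within $K\delta^2$ of $x_t$. By Taylor's theorem, the expected cost rises by at most $\tau$.

Every vertex path is feasible, and so costs at least as much as $x$. Hence the pairs of $x$ survive step 4, and by induction they are always live. It also follows that the best vertex path is within $\tau$ of optimal, and that each surviving pair is used by a path within $2\tau$ of optimal.

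The returned state is thus within $G_k\sqrt\tau$ of $x_k$. Three events can spoil the result: a measurement larger than $T$, a value $G_k>K/\varepsilon$, and the exceptional event of Theorem 1. Each has probability at most $\varepsilon/4$.

The cost of a round is proportional to the number of live pairs, up to a logarithmic factor for sorting. By Lemma 13, the expected number of live pairs is at most $(KTL)^C$. There are at most $C\log(KTL/\varepsilon)$ rounds. □

## 7 Minimum Variance Example

The example has two feasible strips whose measurement distributions are exponentially close. It is modeled on the interleaved Gaussian mixtures of [19].

**Proof of Theorem 3:** Let $\gamma$ be a large integer, and write $x=(s,r)$. For $k\ge2$ let $g_k(s,r)=(0,r)$. For all $k$ let

$$Q_k=\operatorname{diag}(1,\gamma^{-2}),\qquad R_k=I,\qquad h_k(s,r)=(s,\cos2\pi r,\sin2\pi r).$$

Fix a smooth bounded $\psi$ that equals $1$ for $r\le1/4$ and $-1$ for $r\ge3/4$. The four constraints are

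$$\cos2\pi r\ge\tfrac12,\qquad\psi(r)\cos\pi\gamma s\ge\tfrac12,\qquad(r-\tfrac12)^2\le1,\qquad s^2\le\big(\gamma+\tfrac1{2\gamma}\big)^2 .$$

The feasible set is the union over $j=0,1$ of the strips $E_j\times[j-\frac16,j+\frac16]$, where

$$E_j=\{s:\ |s|\le\gamma+\tfrac1{2\gamma},\ (-1)^j\cos\pi\gamma s\ge\tfrac12\}.$$

The last two constraints are never nearly active. The first two have orthogonal gradients on the feasible set. The sets $E_0$ and $E_1$ are at distance $1/(3\gamma)$. It follows that (A1)-(A4) hold with $\kappa=C\gamma^3$.

Let $N\le\exp(c\gamma^2)$ with $c$ small. With probability at least $0.99$, the first component of every noise vector is at most $\gamma/2$ in absolute value. Then $|z_{k,1}|\le3\gamma/2+1$ for all $k$.

Integrating $s_k$ out of $e^{-S}$ gives, in strip $j$, a factor proportional to

$$\int_{E_j}e^{-(s-z_{k,1}/2)^2}ds=\frac{\sqrt\pi}3\big(1+O(e^{-\gamma^2/20})\big).$$

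Indeed, the periodic extension of the indicator of $E_j$ has mean $1/3$, and its other frequencies are multiples of $\pi\gamma$. The truncation of $E_j$ removes only a Gaussian tail.

Take $g_1=(0,j)$, and write $r_k=j_k+u_k$ with $j_k\in\{0,1\}$ and $|u_k|\le1/6$. The remaining measurement terms depend only on $u_k$. For fixed $\{u_k\}$, each change of strip multiplies the weight by at most

$$\exp\big(-\tfrac12\gamma^2[(2/3)^2-(1/3)^2]\big)=e^{-\gamma^2/6}.$$

Relative to the constant sequence $j_k=j$, all other sequences therefore have total weight at most

$$\big(1+O(e^{-\gamma^2/20})\big)^N\big[(1+e^{-\gamma^2/6})^N-1\big]\le0.01 .$$

So the posterior mean of every $r_k$ is within $1/6+0.01$ of $j$. The choices $j=0$ and $j=1$ prove the theorem. □

In this example the data say almost nothing about the strip. The maximum likelihood estimate nevertheless forgets its initial strip in polynomial time. Short memory of that estimate is therefore not evidence that the data identify the state.

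## 8 Nonlinear Example

The ship in [4, Section 9] has position $p\in\mathbf R^2$ and unmeasured velocity $q\in\mathbf R^2$. The dynamics are $g_k(p,q)=(p+\Delta t\,q,\ q)$, with the covariance of integrated Brownian motion and $\Delta t\le1$. The measurements are the distances $h_1,h_2$ to $(0,0)$ and $(2\pi,0)$, with standard deviation $\sigma$. The shoreline gives the nonconvex constraint $p_2\ge1.25-\sin p_1$.

Add the bounds $|p_1|\le a$ and $p_2\le a$, with $a\ge3$. At most two constraints are nearly active at once, and their gradients are uniformly independent. This is (A2). Feasible points have $p_2\ge1/4$, so we may smooth $h$ near the stations without changing the problem. On the feasible set, $h$ has the Lipschitz inverse

$$p_1=\frac{h_1^2-h_2^2+4\pi^2}{4\pi},\qquad p_2=\sqrt{h_1^2-p_1^2}.$$

The Hessian with respect to the velocities dominates a constant multiple of

$$|q_1|^2+\sum_{k\ge2}\big(\Delta t^2|q_{k-1}|^2+|q_k-q_{k-1}|^2\big).$$

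This gives (A3). Thus Theorems 1 and 2 apply to every feasible true course, with $\kappa$ polynomial in $a$, $1/\Delta t$, $\sigma$, $1/\sigma$ and the size of the initial estimate.

## 9 Conclusions

For smooth constrained models of fixed dimension that satisfy (A1)-(A4), a window of polynomial length recovers the global maximum likelihood estimate with high probability. As a result, that estimate can be computed at a cost per state that is polynomial in the model constants and independent of $N$. The minimum variance estimate for the same class can have exponentially long memory.

The exponents in our bounds depend on the dimensions and are far from practical. The algorithm does not certify its answer. It remains open to find the sharp exponent, to reduce $\log^2(1/\varepsilon)$ to $\log(1/\varepsilon)$ while keeping a polynomial constant, and to treat hidden coordinates that enter nonlinearly.

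## Appendix

**Proof of Lemma 5:** The Hessian $H$ of $S_I$ in the interior hidden coordinates is a principal submatrix of the Hessian in (A3). It is block tridiagonal, and $I/\kappa\preceq H\preceq KI$. In the series $H^{-1}=K^{-1}\sum_r(I-H/K)^r$, only terms with $r\ge|k-t|$ contribute to block $(k,t)$. That block therefore has norm at most $K\lambda^{|k-t|}$; compare [10].

The optimal hidden coordinates equal $-H^{-1}$ times the gradient at zero. The blocks of this gradient are bounded by $K$, plus $K|q_i|$ in the first block and $K|q_j|$ in the last. This gives the first bound.

For (3), take the gradient at the hidden coordinates of $x$, with the measured coordinates and end states of $y$. It would vanish for those of $x$. So its block $t$ is at most $K\sum|p^y_s-p^x_s|$, summed over interior $s$ with $|s-t|\le1$, plus $K|d_i|$ or $K|d_j|$ in the end blocks. Multiply by $H^{-1}$. □

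**Proof of Lemma 6:** Fix all measurements except $z=z_t$. For $y$ in the compact set $h_t(P_t)$, let $U(y)-z\cdot y$ be the least cost of a path with $h_t(p_t)=y$ and the given end states. The function $U$ is lower semicontinuous and does not depend on $z$.

Let $s>2\kappa$. For each $z'$, choose a minimizer $y(z')$ of $U(y)-|y|^2/(2s)-z'\cdot y$. Put $\Psi(z')=z'+y(z')/s$. Completing the square shows that, at $z=\Psi(z')$,

$$U(y)-z\cdot y\ \ge\ U(y(z'))-z\cdot y(z')+|y-y(z')|^2/(2s)\qquad\text{for all }y.$$

The map $y(\cdot)$ is monotone, so $\Psi$ does not decrease distances. It moves points by at most $\kappa/s$. Hence the $z$ with this growth property fill all but $2m\kappa/s$ of the volume of each unit cube.

Let $G_t^0$ be defined as in (4), with $h_t(u_t)-h_t(x_t)$ on the left. Summing over cubes with (A4) gives $\mathbf P((G_t^0)^2>2s)\le K/s$. So $\mathbf E(G_t^0)^{3/2}\le K$.

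Now let $u$ cost $e$ more than $x$, and let $\bar u$ be $u$ with its hidden coordinates optimized. By strong convexity, $|u-\bar u|^2\le2\kappa e$. Applying (3) and (A3) to $\bar u$ and $x$ gives $G_k\le K(1+\sum_t\lambda^{|t-k|}G^0_t)$. Minkowski's inequality completes the proof. □

**Proof of Lemma 7:** We may assume $\zeta\le1/K$. Let $T\ge1$. Except with probability $K/T$, we have $|z_t|\le T$ and $G_{t-1},G_t,G_{t+1}\le T$. Fix the other measurements, and let $Z$ be the set of values of $z_t$ for which these bounds hold and $t$ is not $\zeta$-regular. We drop the index $t$ from $p,h,f$.

For $z\in Z$, let $A$ be the set of constraints with slack below $\zeta$. The multiplier $\mu$ is supported on $A$, has norm at most $KT$, and has a component in $A$ below $\zeta$. By (A2), on balls of radius $1/K$ the functions $f_A$ are part of a $K$-bi-Lipschitz coordinate system. So $p$ lies in one of $K\zeta^{|A|-n_1}$ cubes of side $\zeta$. The multiplier lies in one of $C(KT/\zeta)^{|A|-1}$ such cubes. This divides $Z$ into at most $(KT)^C\zeta^{1-n_1}$ classes, on each of which $A$ is fixed and $p,\mu$ vary by at most $C\zeta$.

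Let $z,z'$ be in one class, with optimal paths $x,x'$, and put $a=|h^{(1)}(p)^{\rm T}(z'-z)|$. Since $x'$ is optimal for $z'$, its cost for $z$ exceeds that of $x$ by at most

$$(z'-z)\cdot(h(p')-h(p))\le Ca\zeta+KT\zeta^2 .$$

So $|x'_s-x_s|\le T(Ca\zeta+KT\zeta^2)^{1/2}$ for $|s-t|\le1$. Subtracting the two stationarity equations for $p_t$ gives

$$a\le KT(a\zeta+T\zeta^2)^{1/2}+KT\zeta ,$$

and hence $a\le KT^2\zeta$.

By (A2), $P_t$ is the closure of its interior. So (A3) implies that $h^{(1)}(p)$ has least singular value at least $1/\kappa$. Each class therefore has volume at most $(KT)^C\zeta^{n_1}$. The total probability is at most $K/T+(KT)^C\zeta$. Choose $T=\zeta^{-1/(C+1)}$. □

**Proof of Lemma 8:** Let $b=\lceil T^{15}\rceil$. For $0\le r\le s$, put $J_r=\{t:|t-k|\le(s-r)b+1\}$ and $e_r=e_{J_r}(y)$. Then $e_r$ is nonincreasing, and $e_0\le K\rho$ by (7).

The set $J_r\setminus J_{r+1}$ consists of two blocks of $b$ indices. Call a block *good* if:

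- each of its indices has $|z_t|\le T$ and is $\zeta$-regular;
- $G_t\le T^2$ at two fixed adjacent central indices;
- $\sum G_t^{3/2}\le bT^3$, where the sum is over the block.

By Lemmas 6 and 7, with $\zeta=T^{-C}$, a block fails to be good with probability at most $T^{-2}$. This event does not involve $y$. We show that $e_{r+1}\le e_r/2$ when both blocks are good, provided $\rho=T^{-C}$ is small enough.

On a good block, $\Gamma=\sum G_t^2\le b^{4/3}T^4$. By (6), $d=y-x$ satisfies $\sum|d_t|^2\le\delta^2:=\Gamma e_r$ on the block. We can make $\delta$ smaller than any fixed power of $1/T$ through the choice of $\rho$.

Let $t$ be an inner index of the block, and let $A$ be the active set of $x_t$. The other constraints remain inactive at $y_t$. The stationarity equations and (A2) show that the multipliers $\mu_t$ of $x$ and $\mu_t'$ of $y$ differ by at most $KT\delta<\zeta$. So $A$ is also the active set of $y_t$.

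Let $H$ be the Hessian at $x$ of the Lagrangian with multipliers $\mu_t$. Stationarity of $x$ and $y$ gives

$$(Hd)_t=-f^{(1)}_{t,A}(y_t)^{\rm T}(\mu_t'-\mu_t)+O(KT\delta^2).$$

Since $f_{t,A}$ vanishes at both points, $f^{(1)}_{t,A}(y_t)d_t=O(K\delta^2)$. Hence $d_t^{\rm T}(Hd)_t=O(KT\delta^3)$.

Choose $\chi_t\in[0,1]$ supported on the inner indices, equal to one at the two central indices, and with increments at most $C/b$. By (A2) and the implicit function theorem, there is a path $u_t=x_t+\chi_td_t+O(K\delta^2)$ with the same active sets as $x$. No correction is needed where $\chi_t\in\{0,1\}$. The Lagrangian equals the cost at both $x$ and $u$. Its Taylor expansion gives

$$\begin{aligned}S(u)-S(x)&=\tfrac12\sum_t\chi_t^2\,d_t^{\rm T}(Hd)_t-\tfrac12\sum_t(\chi_t-\chi_{t-1})^2\,d_t^{\rm T}H_{t,t-1}d_{t-1}+O(bKT\delta^3)\\&\le Kb^{-2}\delta^2+bKT\delta^3 .\end{aligned}$$

At the central indices $u_t=y_t$. So (4) gives there

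$$|d_t|^2\le KT^8b^{-2/3}e_r+T^Ce_r^{3/2}\le e_r/T .$$

Now apply (7) between the centers of the two blocks. It gives $e_{r+1}\le Ke_r/T\le e_r/2$.

By Markov's inequality, at least $s/2$ values of $r$ have two good blocks, except with probability $4T^{-2}$. Except with probability $T^{-2}$, also $G_t\le T^2$ for $|t-k|\le1$. Then (6) gives $|d_t|^2\le T^4K\rho\,2^{-s/2}\le2^{-s/2}$ at these indices. □

**Proof of Lemma 13:** For a path $u$, let $y(u)\in\mathbf R^\nu$ list its interior values $h_t(u_t)$, where $\nu\le2mL$. Let $\mathcal C(z)$ be the convex hull of $y(u)$ over the paths within $\tau$ of optimal. Adding two optimality inequalities gives

$$(z-z')\cdot(y-y')\ge-2\tau\qquad\text{for }y\in\mathcal C(z),\ y'\in\mathcal C(z').\tag{15}$$

Fix $j\le4n$ coordinates. Call $z$ *bad* if the projection of $\mathcal C(z)$ on them contains a translate $y_0+E$ of a centered ellipsoid of volume at least $s\tau^{j/2}$. We claim that this has probability at most $K/s^2$.

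Fix the other coordinates of $z$. Consider the pairs $(z,y)$ such that the projection contains $y+E/2$ for some such ellipsoid $E$. For a bad $z$, the corresponding $y$ have volume at least $2^{-j}s\tau^{j/2}$. For a given $y$ and one corresponding $z$, (15) places all other corresponding $z'$ in $z+4\tau E^\circ$, where $E^\circ$ is the polar ellipsoid. This set has volume at most $C\tau^{j/2}/s$. Since $|y|\le K$, Fubini's theorem bounds the volume of the bad set by $K/s^2$. The claim follows from (A4).

By John's theorem, $\mathcal C(z)$ contains an ellipsoid whose $\nu$-fold dilation contains $\mathcal C(z)$. Let $a_1\ge a_2\ge\dots$ be its semi-axes, padded with zeros. Put $b_i=\max(1,a_i/\sqrt\tau)$ and $\Pi=b_1\cdots b_{4n}$. By the Cauchy-Binet formula, some projection of the ellipsoid on $j$ coordinates has volume at least $(C\nu^C)^{-1}a_1\cdots a_j$. The claim and a union bound give $\mathbf P(\Pi>s)\le K\nu^C/s^2$. So $\mathbf E\,\Pi^{3/2}\le K\nu^C$.

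We can cover $\mathcal C(z)$ by $C\nu^C\Pi$ sets of diameter at most $C\nu\,b_{4n+1}\sqrt\tau$. By (3) and strong convexity in the hidden coordinates, two paths within $\tau$ of optimal satisfy $|u_t-u'_t|\le K(|y(u)-y(u')|+\sqrt\tau)$. So each covering set accounts for at most $(K\nu\,b_{4n+1}\sqrt\tau/\delta)^{2n}$ pairs of cubes. Finally, $b_{4n+1}^{2n}\le\Pi^{1/2}$. The total is at most $K(\nu\tau/\delta^2)^C\,\Pi^{3/2}$, and taking expectations finishes the proof. □
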